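# EXACT JACOBI–DAVIDSON WITH RITZ RESTARTS FINDS THE SMALLEST EIGENVALUE FROM ALMOST EVERY STARTING VECTOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rayleigh quotient iteration for a real symmetric matrix is attracted by interior eigenvectors as well as by extreme ones. Accelerating it by a Rayleigh–Ritz step gives the Jacobi–Davidson method with the Rayleigh quotient shift, whose restarted form is known to converge to some eigenvalue. We show that the acceleration selects the smallest one. We assume exact arithmetic, exact linear solves, a single starting vector, and restarts that keep an arbitrary set of Ritz vectors including the leftmost one. Then the residual norm divided by the component of the iterate along the wanted eigenvector never increases. Consequently, outside one null set of starting vectors, every such restart strategy reaches the smallest eigenvalue or converges to it. If the two leftmost Ritz vectors are always kept, an explicit geometric error bound holds without any assumption that the start is close. Two examples delimit these results. The method can need a multiple of $\sqrt n$ steps in dimension $n$ although the smallest eigenvalue is well separated. With two MINRES steps in place of the exact solve and a restart at every step, it can converge to noneigenvectors from an open set of starting vectors.

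**Key words.** subspace acceleration, Jacobi–Davidson, Rayleigh quotient iteration, thick restart, rational Krylov subspace, global convergence

**AMS subject classifications.** 65F15, 65B99, 65K05

## 1. Introduction

Let $A$ be a real symmetric matrix with Rayleigh quotient $f(x)=x^TAx/x^Tx$. Given $x_k$, the Rayleigh quotient iteration (RQI), which is Newton's method for $f$ on the sphere, proposes the vector $x_{k+1/2}=(A-f(x_k)I)^{-1}x_k$. Suppose that we take instead, as $x_{k+1}$, a minimizer of $f$ over a subspace containing both $x_k$ and $x_{k+1/2}$. Newton's method does not distinguish minimizers from saddle points, and it converges to either at a cubic rate. We ask whether the acceleration step is strong enough to undo this attraction to saddle points. For the subspaces used in the restarted Jacobi–Davidson method [13], it turns out that it is.

The question comes from the work of Absil and Gallivan [1], who showed that acceleration *preserves* the global convergence of line-search and trust-region methods. They applied their theory to Jacobi–Davidson with a fixed shift below the spectrum, where the correction is gradient-related. For the Rayleigh quotient shift they noted that this property is hard to guarantee, and that good global behavior is nevertheless observed [1, section 8.3]. Here the underlying iteration is not a descent method, so convergence to the minimizer has to be *created* by the acceleration.

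The closest earlier result is due to Aishima [2] (see also [3]), who built on the analysis of Davidson's method by Crouzeix, Philippe, and Sadkane [5]. He proved that the Ritz values of restarted Jacobi–Davidson converge to eigenvalues, with the reservation that these need not be extremal. Convergence to the extremal eigenvalues is known for the restarted Lanczos method [14, 2], whose polynomial filters favor the end of the spectrum. The Jacobi–Davidson filter is rational, and its poles favor whichever eigenvalue the iteration is currently approaching. For the unaccelerated RQI, the residual norms are nonincreasing [11], and almost every start leads to some eigenvector [4].

Our analysis rests on a monotonicity property that appears to be new. If $v_1$ is the wanted eigenvector and $r_k$ is the residual of $x_k$, then
$$\omega_k=\frac{\|r_k\|}{|v_1^Tx_k|}$$
decreases at every step, by a factor that can be bounded in terms of the Ritz values. Thus, however fast the iterates approach an interior eigenvector, their component along $v_1$ shrinks more slowly than their residual, and eventually it takes over. For exact solves, a single starting vector, and restarts with Ritz vectors, we deduce the following.

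- Every run that never hits an eigenvalue exactly converges to the smallest eigenvalue represented in $x_0$ (Theorem 4.1). If the $\ell$ leftmost Ritz vectors are always kept, such a run finds the $\ell$ smallest represented eigenvalues (Theorem 4.2).
- For almost every $x_0$, no restart strategy hits a wrong eigenvalue (Theorem 4.3).
- If $\ell\ge2$, the error obeys a global geometric bound whose rate depends on the gaps between interior eigenvalues (Theorem 5.1).

Section 2 states the algorithm and collects facts on Krylov subspaces. The monotonicity property is proved in section 3, global convergence in section 4, and the error bound in section 5. Section 6 shows that the bound cannot depend on the first gap, the spread, and the starting error alone, and that the convergence theorem can fail for inexact solves. Section 7 concludes.

## 2. Preliminaries

### 2.1. The algorithm

A *Ritz pair* of a subspace $\mathcal V$ is a pair $(\vartheta,x)$ with $0\ne x\in\mathcal V$ whose residual $Ax-\vartheta x$ is orthogonal to $\mathcal V$. The *leftmost* pair is the one with the smallest $\vartheta$; its vector minimizes $f$ over $\mathcal V$.

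---

**Algorithm 1.** Exact Jacobi–Davidson with Ritz restarts

**Require:** Real symmetric matrix $A$.
**Input:** Unit vector $x_0$.
**Output:** Sequence of Ritz pairs $\{(\theta_k,x_k)\}$.

1. Set $\mathcal V_0=\operatorname{span}\{x_0\}$.
2. **for** $k=0,1,2,\dots$ **do**
3. &emsp;Let $(\theta_k,x_k)$, $\|x_k\|=1$, be the leftmost Ritz pair of $\mathcal V_k$, and let $r_k=Ax_k-\theta_kx_k$.
4. &emsp;If $\theta_k$ is an eigenvalue of $A$, stop.
5. &emsp;Set $\mathcal W_k=\mathcal V_k+\operatorname{span}\{(A-\theta_kI)^{-1}x_k\}$.
6. &emsp;Let $\mathcal V_{k+1}$ be the span of any set of Ritz vectors of $\mathcal W_k$ that includes the leftmost one.
7. **end for**

---

Step 5 is usually expressed through the correction equation
$$(I-x_kx_k^T)(A-\theta_kI)\eta_k=-r_k,\qquad x_k^T\eta_k=0. \tag{1}$$
If $\eta_k$ solves (1), then $(A-\theta_kI)(x_k+\eta_k)$ is a nonzero multiple of $x_k$, so that $\mathcal W_k=\mathcal V_k+\operatorname{span}\{\eta_k\}$. Step 5 remains meaningful when (1) has no solution; see [16] on solvability.

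The choice in step 6 may vary arbitrarily with $k$. Keeping all Ritz vectors gives the unrestarted method. Keeping one gives Newton's method with exact minimization along a great circle. We call a run *$\ell$-thick* if $\mathcal V_{k+1}$ always contains the $\min(\ell,\dim\mathcal W_k)$ leftmost Ritz vectors of $\mathcal W_k$. This covers thick restarting and its dynamic variants [15].

Since $r_k^T(A-\theta_kI)^{-1}x_k=1$, the vector $x_k$ is not a Ritz vector of $\mathcal W_k$. Hence $\theta_{k+1}<\theta_k$.

Call an eigenvalue *active* if $x_0$ is not orthogonal to its eigenspace. Throughout,
$$\lambda_1<\lambda_2<\dots<\lambda_N$$
are the active eigenvalues, and $v_i$ is the normalized projection of $x_0$ onto the eigenspace of $\lambda_i$. All subspaces generated by Algorithm 1 lie in the invariant subspace $\mathcal C=\operatorname{span}\{v_1,\dots,v_N\}$. We disregard the trivial case $N=1$ and write $\gamma=\lambda_2-\lambda_1$ and $L=\lambda_N-\lambda_1$.

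### 2.2. Krylov structure

Let $\mathcal K_d(u)=\operatorname{span}\{u,Au,\dots,A^{d-1}u\}$. The next two lemmas are known in substance. They express classical properties of Ritz values [11], restarting by exact shifts [14, 10], and the relation between Jacobi–Davidson and rational Krylov methods [12, 9]. We include the short proofs.

**Lemma 2.1.** *Let $u\in\mathcal C$, and let $\mathcal V=\mathcal K_d(u)$ have dimension $d$. Its Ritz values are simple, say $\vartheta_1<\dots<\vartheta_d$. With $\chi(t)=\prod_i(t-\vartheta_i)$ and $\chi_i(t)=\chi(t)/(t-\vartheta_i)$, the following hold.*

(a) *The vector $\chi_i(A)u$ is a Ritz vector for $\vartheta_i$, and its residual is $\chi(A)u\perp\mathcal V$.*

(b) *The Ritz vectors other than the $i$th span $\mathcal K_{d-1}((A-\vartheta_iI)u)$.*

(c) *Each interval $(\vartheta_i,\vartheta_{i+1}]$ contains an active eigenvalue.*

*Proof.* Let $P$ be the orthogonal projector onto $\mathcal V$, and let $H=PA|_{\mathcal V}$. Then $H^ju=A^ju$ for $j<d$, and $H^du=PA^du$. So $u$ is cyclic for $H$, whose eigenvalues are therefore simple, and $P\chi(A)u=\chi(H)u=0$. This gives (a). The polynomials $\chi_j$, $j\ne i$, form a basis of the polynomials of degree less than $d$ that vanish at $\vartheta_i$, which gives (b).

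For (c), write $\chi(t)=(t-\vartheta_i)(t-\vartheta_{i+1})g(t)$. By (a),
$$0=(g(A)u)^T\chi(A)u=\sum_j(\lambda_j-\vartheta_i)(\lambda_j-\vartheta_{i+1})\,g(\lambda_j)^2(v_j^Tu)^2 .$$
If no $\lambda_j$ lies in $(\vartheta_i,\vartheta_{i+1})$, all terms are nonnegative and hence zero. Then $\chi(A)u=0$, and $\vartheta_{i+1}$ is an active eigenvalue by (a). ∎

**Lemma 2.2.** *In Algorithm 1, let $d_k=\dim\mathcal V_k$, and let $\mathcal D_k$ be the list of Ritz values discarded in iterations $0,\dots,k-1$. Then $\mathcal D_k$ has $k+1-d_k$ entries, and*
$$\mathcal V_k=\mathcal K_{d_k}(u_k),\qquad u_k=\prod_{\nu\in\mathcal D_k}(A-\nu I)\prod_{i<k}(A-\theta_iI)^{-1}x_0. \tag{2}$$
*If the run does not stop at iteration $k$, then $\mathcal W_k=\mathcal K_{d_k+1}((A-\theta_kI)^{-1}u_k)$, and this space has dimension $d_k+1$.*

*Proof.* Assume (2) for some $k$, and put $d=d_k$ and $u'=(A-\theta_kI)^{-1}u_k$. Then
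$$\mathcal V_k=\{p(A)u':\deg p\le d,\ p(\theta_k)=0\}.$$
The vector added in step 5 is a multiple of $\chi_1(A)u'$, and $\chi_1(\theta_k)\ne0$. Hence $\mathcal W_k=\mathcal K_{d+1}(u')$. This space is larger than $\mathcal V_k$ because $\theta_{k+1}<\theta_k$. Applying Lemma 2.1(b) once for each discarded vector completes the induction. ∎

We denote the Ritz values of $\mathcal V_k$ by $\theta_{k,1}<\dots<\theta_{k,d_k}$ and those of $\mathcal W_k$ by $\mu_{k,0}<\dots<\mu_{k,d_k}$. Thus $\theta_{k,1}=\theta_k$ and $\mu_{k,0}=\theta_{k+1}$. Cauchy's interlacing theorem reads
$$\mu_{k,i-1}\le\theta_{k,i}\le\mu_{k,i},\qquad i=1,\dots,d_k. \tag{3}$$

## 3. A monotone quantity

We first check that $\omega_k=\|r_k\|/|v_1^Tx_k|$ measures the distance to the wanted eigenpair.

**Lemma 3.1.** *If $v_1^Tx_k\neq0$, then*
$$\omega_k\ge\theta_k-\lambda_1,\qquad \omega_k\ge\gamma\sin\angle(x_k,v_1),\qquad \omega_k^2\ge\gamma(\theta_k-\lambda_1). \tag{4}$$

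*Proof.* The vector $b=(A-\lambda_1I)x_k$ is orthogonal to $v_1$, so $\theta_k-\lambda_1=b^Tx_k\le\|b\|\sin\angle(x_k,v_1)$. Therefore
$$\|r_k\|^2=\|b\|^2-(\theta_k-\lambda_1)^2\ge\|b\|^2(v_1^Tx_k)^2,$$
that is, $\omega_k\ge\|b\|$. The three inequalities hold with $\|b\|$ in place of $\omega_k$, as one sees by expanding $x_k$ in the $v_i$. ∎

**Theorem 3.2.** *In every run of Algorithm 1, all iterates satisfy $v_1^Tx_k\ne0$. If the run does not stop at iteration $k$, then*
$$\omega_{k+1}\le\omega_k\prod_{i=1}^{d_k}\frac{\theta_{k,i}-\lambda_1}{\mu_{k,i}-\lambda_1}, \tag{5}$$
*and every factor of the product lies in $(0,1]$.*

*Proof.* The idea is to scale $x_k$ and $x_{k+1}$ so that both are given by monic polynomials. With this scaling the residual gets shorter while the component along $v_1$ gets longer.

Let $d=d_k$ and $u'=(A-\theta_kI)^{-1}u_k$. By Lemmas 2.1(a) and 2.2, the vectors
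$$x=\prod_{i=1}^{d}(A-\theta_{k,i}I)\,u',\qquad x'=\prod_{i=1}^{d}(A-\mu_{k,i}I)\,u'$$
are nonzero multiples of $x_k$ and $x_{k+1}$, respectively. Their residuals $z=(A-\theta_kI)x$ and $z'=(A-\theta_{k+1}I)x'$ both have the form $p(A)u'$ with $p$ monic of degree $d+1$. Hence $z-z'\in\mathcal K_{d+1}(u')=\mathcal W_k$. Since $z'\perp\mathcal W_k$, it follows that
$$\|z'\|\le\|z\|. \tag{6}$$

The run has not stopped, so $\theta_k>\lambda_1$. By (3), $\mu_{k,i}\ge\theta_{k,i}>\lambda_1$ for $i\geq1$. Moreover,
$$v_1^Tx'=v_1^Tx\,\prod_{i=1}^d\frac{\mu_{k,i}-\lambda_1}{\theta_{k,i}-\lambda_1}. \tag{7}$$
Since $v_1^Tx_0\ne0$, (7) shows by induction that $v_1^Tx_k$ never vanishes. Finally, $\omega_k=\|z\|/|v_1^Tx|$ and $\omega_{k+1}=\|z'\|/|v_1^Tx'|$, so (6) and (7) give (5). ∎

A stopping test on $\|r_k\|$ can of course still be met near an interior eigenvector. Theorem 3.2 shows that the missed eigenvector then remains visible in the *direction* of the residual, however small the residual is:
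$$\frac{|v_1^Tr_k|}{\|r_k\|}=\frac{\theta_k-\lambda_1}{\omega_k}\ge\frac{\theta_k-\lambda_1}{\omega_0}.$$

## 4. Global convergence

**Theorem 4.1.** *In every infinite run of Algorithm 1, $\theta_k$ converges to the smallest active eigenvalue $\lambda_1$, and $\angle(x_k,v_1)\to0$. More precisely, $\omega_k\to0$ and $\omega_{k+1}\le\omega_k^3/\gamma^2$ for all $k$.*

*Proof.* The sequence $\{\theta_k\}$ decreases to a limit $\theta_*\ge\lambda_1$. By Lemma 2.1(c), each interval $(\theta_{k+1},\mu_{k,1}]$ contains an active eigenvalue. So there is a least active eigenvalue $\lambda^+$ strictly greater than $\theta_*$, and $\mu_{k,1}\ge\lambda^+$ for all $k$. Keeping only the first factor in (5), we get
$$\limsup_{k\to\infty}\frac{\omega_{k+1}}{\omega_k}\le\frac{\theta_*-\lambda_1}{\lambda^+-\lambda_1}<1 .$$
Hence $\omega_k\to0$, and convergence follows from (4). Since $\mu_{k,1}\ge\lambda^+\ge\lambda_2$, (5) and (4) also give $\omega_{k+1}\le\omega_k(\theta_k-\lambda_1)/\gamma\le\omega_k^3/\gamma^2$. ∎

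Although only the leftmost pair is ever corrected, the next pairs converge as well if they are retained.

**Theorem 4.2.** *In every infinite $\ell$-thick run of Algorithm 1 and for $p=1,\dots,\ell$, we have $\theta_{k,p}\to\lambda_p$, and the corresponding unit Ritz vector $x_{k,p}$ satisfies $\angle(x_{k,p},v_p)\to0$.*

*Proof.* We first show that $\mathcal W_k$ is eventually gradient-related, in the spirit of [1], for all the Ritz vectors at once. We then compare eigencomponents, as is done for restarted Lanczos in [14, 2].

For $k\ge\ell-1$ we have $d_k\ge\ell$, and $\theta_{k+1,p}=\mu_{k,p-1}\le\theta_{k,p}$ for $p\le\ell$. By Theorem 4.1, we may take $k$ so large that $\theta_k\le\lambda_1+\gamma/2$. Put $s=\sin\angle(x_k,v_1)$ and
$$w=(A-\lambda_1I)(A-\theta_kI)^{-1}x_k\in\mathcal W_k.$$
Then $\|w\|\le2s$, $\|r_k\|\le Ls$, and $w^Tr_k=\theta_k-\lambda_1\ge\gamma s^2$. Let $q$ be a unit vector of $\mathcal W_k$ orthogonal to $\mathcal V_k$. Since $r_k\perp\mathcal V_k$, we have $w^Tr_k=(w^Tq)(q^Tr_k)$, whence $|q^Tr_k|\ge\frac{\gamma}{2L}\|r_k\|$. By Lemma 2.1(a), the residual $r_{k,p}$ of $x_{k,p}$ is a multiple of $r_k$, so
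$$|q^Tr_{k,p}|\ge\frac{\gamma}{2L}\|r_{k,p}\|.$$

The Ritz values $a_-\le a_+$ of $\operatorname{span}\{x_{k,p},q\}$ satisfy $(\theta_{k,p}-a_-)(a_+-\theta_{k,p})=(q^Tr_{k,p})^2$, and $a_+-\theta_{k,p}\le L$. In the orthonormal family $x_{k,1},\dots,x_{k,\ell}$, replace $x_{k,p}$ by the unit Ritz vector for $a_-$. The family remains orthonormal, and Ky Fan's minimum principle yields
$$\sum_{i\le\ell}\theta_{k+1,i}\le\sum_{i\le\ell}\theta_{k,i}-\frac{\gamma^2}{4L^3}\|r_{k,p}\|^2 .$$
Thus $r_{k,p}\to0$. Consequently $\theta_{k,p}$ decreases to an active eigenvalue $\lambda_{j(p)}$, and $|v_{j(p)}^Tx_{k,p}|\to1$. The minimax principle in $\mathcal C$ gives $j(p)\ge p$.

Suppose that $p$ is the least index with $j:=j(p)>p$. Then $p\ge2$ by Theorem 4.1. By (2) and Lemma 2.1(a), $x_{k,p}$ is a multiple of $g_k(A)x_0$, where
$$g_k(t)=\prod_{i<p}(t-\theta_{k,i})\ \prod_\nu(t-\nu)\ \prod_{i<k}(t-\theta_i)^{-1}.$$
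Here $\nu$ runs over $\mathcal D_k$ and over the $\theta_{k,i}$ with $i>p$. For large $k$ we have $g_k(\lambda_j)\neq 0$. Consider the contributions of the three products to $|g_k(\lambda_p)/g_k(\lambda_j)|$.

- The first has a positive limit, since $\theta_{k,i}\to\lambda_i$ for $i<p$.
- The second is at least $1$, since every $\nu$ is at least $\lambda_j$ in an $\ell$-thick run.
- The third tends to infinity, since its factors are positive and tend to $(\lambda_j-\lambda_1)/(\lambda_p-\lambda_1)>1$.

Hence $|v_p^Tx_{k,p}|/|v_j^Tx_{k,p}|\to\infty$, which contradicts $|v_j^Tx_{k,p}|\to1$. ∎

It remains to consider finite runs. These can end at a wrong eigenvalue, as $A=\operatorname{diag}(-1,0,1)$ and $x_0=(1,1,1)^T/\sqrt3$ show. Such starting vectors are exceptional.

**Theorem 4.3.** *For every real symmetric $A$ there is a subset $\mathcal N$ of the unit sphere, of measure zero, with the following property. If $x_0\notin\mathcal N$, then all eigenvalues of $A$ are active, and every run of Algorithm 1, whatever the choices in step 6, either stops at a leftmost eigenpair of $A$ or converges to one as in Theorem 4.1.*

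*Proof.* We write each run as a composition of maps under which preimages of null sets are null.

Let $A$ have order $n$ and $N\ge2$ distinct eigenvalues, with spectral projectors $P_\lambda$. Let $\Omega$ be the set of $u\in\mathbb R^n$ with $P_\lambda u\ne0$ for all $\lambda$. For $u\in\Omega$ and $d\le N$, the Ritz values $\vartheta_1(u)<\dots<\vartheta_d(u)$ of $\mathcal K_d(u)$ are the roots of
$$\Delta_d(u,t)=\det\big[u^TA^{i+j}(A-tI)u\big]_{i,j=0}^{d-1}.$$
Being simple, they are real-analytic in $u$.

For $d<N$, let $\Omega_d$ be the open set of $u\in\Omega$ for which no $\vartheta_i(u)$ is an eigenvalue of $A$. For each eigenvalue $\lambda$, the polynomial $\Delta_d(\cdot,\lambda)$ is not identically zero. Indeed, if $u$ has components in exactly $d$ eigenspaces, with eigenvalues $\lambda'\ne\lambda$, then $\Delta_d(u,\lambda)$ is a squared Vandermonde determinant times $\prod_{\lambda'}(\lambda'-\lambda)\|P_{\lambda'}u\|^2$. So the complement of $\Omega_d$ is null.

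Define analytic maps from $\Omega_d$ to $\Omega$ by
$$E_d(u)=(A-\vartheta_1(u)I)^{-1}u,\qquad D_{d,i}(u)=(A-\vartheta_i(u)I)u\quad(2\le i\le d).$$
We claim that they have finite fibers. If $E_d(u)=u'$, then $u=(A-tI)u'$, where $t$ is a root of
$$\det\big[u'^TA^{i+j}(A-tI)^3u'\big]_{i,j=0}^{d-1}.$$
Up to sign, the coefficient of $t^{3d}$ is the Gram determinant of $u',\dots,A^{d-1}u'$, which is nonzero. So there are finitely many such $t$.

If $D_{d,i}(u)=u'$, then $u=(A-tI)^{-1}u'$ with $t=\vartheta_i(u)$. By Lemma 2.1(b), the roots of $\chi_i$ are the Ritz values of $\mathcal K_{d-1}(u')$, so $\chi_i$ is determined by $u'$. The vector $\chi_i(A)u'=\chi(A)u$ is orthogonal to $u$, that is,
$$\sum_\lambda\frac{\chi_i(\lambda)\|P_\lambda u'\|^2}{\lambda-t}=0.$$
The numerators are nonzero, so again there are finitely many $t$. This proves the claim.

By the constant rank theorem, the Jacobian determinant of a smooth map with finite fibers cannot vanish on a nonempty open set. For our analytic maps it therefore vanishes only on a null set. Elsewhere the maps are local diffeomorphisms. Hence preimages of null sets are null.

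Now consider the moves $(u,d)\mapsto(E_d(u),d+1)$ and $(u,d)\mapsto(D_{d,i}(u),d-1)$, defined when $d<N$ and $u\in\Omega_d$. Fix a finite, possibly empty, sequence of moves starting from $(u_0,1)$. The set of $u_0$ for which these moves are defined and end at a pair $(u,d)$ with $d<N$ and $u\notin\Omega_d$ is null. There are countably many sequences, and the union of the corresponding sets is invariant under scaling. Let $\mathcal N$ be its intersection with the sphere.

Let $x_0\notin\mathcal N$; in particular, $x_0\in\Omega$. By Lemma 2.2, as long as $\dim\mathcal W_k<N$, the pair $(u_{k+1},d_{k+1})$ is obtained from $(u_k,d_k)$ by one move of the first kind followed by one move of the second kind for each discarded vector. Thus $u_{k+1}\in\Omega_{d_{k+1}}$, and the run continues. If $\dim\mathcal W_k=N$ for some $k$, then $\mathcal W_k=\mathcal C$, and the run stops with $x_{k+1}=\pm v_1$. Otherwise it is infinite, and Theorem 4.1 applies. ∎

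## 5. Rate of convergence

Theorem 4.1 used only the first factor of (5). The other factors yield a bound that covers the whole run, including the time spent near saddle points. For $2\le\ell<N$, define
$$\delta_\ell=\min\{\lambda_{i+\ell-1}-\lambda_i:\ 2\le i\le N-\ell+1,\ \lambda_{i-1}\le\theta_0\}.$$
This is the least width of a group of $\ell$ consecutive active eigenvalues that the iteration may have to pass.

**Theorem 5.1.** *Consider an $\ell$-thick run of Algorithm 1 with $\ell\ge2$. For every $k\ge\ell$ for which $x_k$ is defined,*
$$\theta_k-\lambda_1\ \le\ \omega_k\ \le\ e^{\ell}\,\frac{\|r_0\|}{|v_1^Tx_0|}\left(1+\frac{\delta_\ell}{\theta_0-\lambda_1}\right)^{-(k-\ell+1)}. \tag{8}$$

*Proof.* Since $\dim\mathcal W_{\ell-1}=\ell+1$, we have $\ell<N$. Write $\delta=\delta_\ell$ and $\epsilon=\theta_0-\lambda_1$.

Multiply the inequalities (5) for iterations $0,\dots,k-1$. For each $j=0,\dots,k-\ell$, group together the $i$th factor of iteration $j+i-1$ for $i=1,\dots,\ell$. These factors exist because $d_m\ge\min(\ell,m+1)$, and the groups are disjoint. In an $\ell$-thick run, $\theta_{j+i,i+1}=\mu_{j+i-1,i}$ for $i<\ell$, so each group telescopes. The factors outside the groups are at most $1$. Therefore
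$$\omega_k\le\omega_0\prod_{j=0}^{k-\ell}\frac{\theta_j-\lambda_1}{\nu_j-\lambda_1},\qquad \nu_j:=\mu_{j+\ell-1,\ell}\ge\theta_j. \tag{9}$$

By Lemma 2.1(c) applied to $\mathcal W_{j+\ell-1}$, the interval $(\theta_{j+\ell},\nu_j]$ contains at least $\ell$ active eigenvalues. If $\lambda_i$ is the least of them, then $i\ge2$ and $\lambda_{i-1}\le\theta_{j+\ell}\le\theta_0$. Hence $\nu_j\ge\lambda_{i+\ell-1}\ge\theta_{j+\ell}+\delta$, and
$$\nu_j-\theta_j\ge t_j:=\max\{0,\ \delta-(\theta_j-\theta_{j+\ell})\}\in[0,\delta].$$
Since $\theta_j-\lambda_1\le\epsilon$ and the logarithm is concave,
$$\log\frac{\nu_j-\lambda_1}{\theta_j-\lambda_1}\ge\log\Big(1+\frac{t_j}{\epsilon}\Big)\ge\frac{t_j}{\delta}\log\Big(1+\frac\delta\epsilon\Big).$$
Finally, $\sum_j(\theta_j-\theta_{j+\ell})\le\ell\epsilon$, so $\sum_jt_j/\delta\ge k-\ell+1-\ell\epsilon/\delta$. Substituting in (9) and using $(\epsilon/\delta)\log(1+\delta/\epsilon)\le1$ gives the second inequality of (8). The first is in (4). ∎

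The bound does not involve the order of $A$, and the initial overlap $|v_1^Tx_0|$ enters the resulting iteration count only through its logarithm. A cluster of fewer than $\ell$ eigenvalues, however tight, does not by itself make $\delta_\ell$ small. This gives a global reason for restarting thickly.

## 6. Two examples

### 6.1. Slow passage through the interior of the spectrum

The usual bounds for the Lanczos method depend only on $\gamma$, $L$, and the initial angle. We show that Algorithm 1 admits no such bound, even without restarts.

Let $A_n$ be the tridiagonal matrix of order $n+1$, indexed by $0,\dots,n$, with diagonal $(-\frac32,0,\dots,0)$ and ones on both off-diagonals. The coordinate vector $e_0$ is cyclic for $A_n$, so all eigenvalues are active for $x_0$ near $e_0$.

**Theorem 6.1.** *Let $A=A_n$ with $n\ge2$. Then $-2.5\le\lambda_1<-2.1$, and all other eigenvalues lie in $(-2,2)$. There is a neighborhood of $e_0$ in the unit sphere, depending on $n$, such that every run of Algorithm 1 started in it satisfies $\omega_0<2$ and*
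$$\theta_k>-2\quad\text{for all }k\le\sqrt n/64\text{ for which }\theta_k\text{ is defined.}$$

By Theorem 4.3, for almost all of these starting vectors no run stops during these iterations. By contrast, two Lanczos steps from $e_0$ give a Ritz value below $-2.1$ for every $n\geq 2$, as the proof shows.

We use the following result of Lachance, Saff, and Varga [8]. For each $M\ge1$ there is a polynomial $P$ of degree at most $M$ with $P(0)=1$, $P(1)=0$, and
$$\max_{|z|=1}|P(z)|=\Big(\cos\frac{\pi}{2(M+1)}\Big)^{-(M+1)}\le e^{2/M}.$$
Applying such polynomials to exponential sums is a device of Halász [7].

**Lemma 6.2.** *Let $u:\mathbb Z\to\mathbb C$ be a linear combination of $m$ sequences $j\mapsto\zeta_l^{\,j}$ with $|\zeta_l|=1$. Then, for every $M\ge1$,*
$$|u(0)|^2\le(e^{4m/M}-1)\sum_{j=1}^{mM}|u(j)|^2.$$

*Proof.* The polynomial $\prod_lP(z/\zeta_l)=1+\sum_{j=1}^{mM}c_jz^j$ vanishes at every $\zeta_l$, so $u(0)=-\sum_jc_ju(j)$. Parseval's identity gives $1+\sum_j|c_j|^2\le e^{4m/M}$. The Cauchy–Schwarz inequality concludes the proof. ∎

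*Proof of Theorem 6.1.* After locating the spectrum, we assume that the run descends quickly and select an iteration $k$ at which all previous shifts lie well above $\theta_k$. We then show that $A-\theta_kI$ is positive definite on $\mathcal V_k$, which is impossible.

*The spectrum.* A tridiagonal matrix with zero diagonal and unit off-diagonals has its spectrum in $(-2,2)$. By interlacing and monotonicity, so do all eigenvalues of $A_n$ except the first. Gershgorin's theorem gives $\lambda_1\ge-2.5$. The characteristic polynomial $(t+\frac32)(t^2-1)-t$ of the leading $3\times3$ block is positive at $t=-2.1$. So that block, and hence $A_n$, has an eigenvalue below $-2.1$.

The entries of $v_1$ satisfy $v_1(j-1)=\lambda_1v_1(j)-v_1(j+1)$ for $1\le j\le n$, with $v_1(n+1)=0$. Backward induction gives $|v_1(j)|\le\frac34|v_1(j-1)|$, so $v_1(0)^2\ge\frac7{16}$. For $x_0=e_0$ we thus have $\theta_0=-\frac32$ and $\omega_0\le4/\sqrt7$.

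Since $e_0$ is cyclic, each $x_0$ equals $Ge_0$ for a matrix $G$ that is a polynomial in $A$ and tends to $I$ as $x_0\to e_0$. Choose the neighborhood so that
$$\omega_0<2,\qquad\theta_0>-\tfrac74,\qquad\|G^2-I\|\le\frac1{5\sqrt n}.$$

*Choice of an iteration.* Suppose that the first index $K$ with $\theta_K\le-2$ exists and satisfies $K\le\sqrt n/64$. Put $h=1/(4K)$, and let $k$ minimize $\theta_k+hk$ over $0\le k\le K$. Then $\theta:=\theta_k\le-\frac74$, so $k\ge1$. The numbers $\tau_i=\theta_{k-i}$, $i=1,\dots,k$, are distinct, lie in $(-2,2)$, and satisfy
$$\tau_i-\theta\ge hi. \tag{10}$$
By (2) and partial fractions, $x_k=Gx$ for some nonzero $x$ in the span of $e_0$ and the vectors $w_i=(A-\tau_iI)^{-1}e_0$.

*Boundary values.* Set $w_i(n+1)=0$. Then $w_i(j-1)+w_i(j+1)=\tau_iw_i(j)$ for $1\le j\le n$, and we extend $w_i$ to $\mathbb Z$ by this recurrence. It becomes an eigenvector of the operator $(Tu)(j)=u(j-1)+u(j+1)$. Because $|\tau_i|<2$, it is a combination of two sequences $\zeta^{\pm j}$ with $|\zeta|=1$.

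For $J\le k$, equip $\mathcal Y_J=\operatorname{span}\{w_1,\dots,w_J\}$ with $\langle u,w\rangle=\sum_{j=1}^nu(j)w(j)$. This form is definite, since an element of $\mathcal Y_J$ vanishing at $n\ge2J$ consecutive integers is zero. Apply Lemma 6.2 to $u$ and to $u(\cdot+1)$, with $m=2J$ and $M=\lfloor(n-1)/(2J)\rfloor\ge n/(4J)$. Since $4m/M\le32J^2/n\le1$, we obtain
$$\max\{u(0)^2,u(1)^2\}\le\frac{64J^2}{n}\langle u,u\rangle,\qquad u\in\mathcal Y_J. \tag{11}$$

Let $\phi_1,\dots,\phi_k$ be obtained from $w_1,\dots,w_k$ by Gram–Schmidt orthonormalization, and put $s_i=\phi_i(0)$ and $p_i=\phi_i(1)$. By (11), both $\sum_{i\le J}s_i^2$ and $\sum_{i\le J}p_i^2$ are at most $64J^2/n$. Summation by parts and (10) give
$$\max\Big\{\sum_i\frac{s_i^2}{\tau_i-\theta},\ \sum_i\frac{p_i^2}{\tau_i-\theta}\Big\}\le\frac{64}{nh}\sum_{i=1}^k\frac{2i-1}{i}\le\frac{512K^2}{n}\le\frac18. \tag{12}$$

*Positivity.* Write $x=(\xi,u(1),\dots,u(n))^T$ with $u=\sum_i\alpha_i\phi_i$, and let $Q=\sum_i(\tau_i-\theta)\alpha_i^2$. On $\mathcal Y_k$, the symmetric bilinear form of the trailing $n\times n$ block of $A$ is
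$$B(u,w)=\langle Tu,w\rangle-u(0)w(1).$$
Since $T\phi_i-\tau_i\phi_i\in\mathcal Y_{i-1}$, we have $B(\phi_i,\phi_i)=\tau_i-s_ip_i$ and $B(\phi_i,\phi_j)=-s_ip_j$ for $i<j$. (This is the diagonal-plus-semiseparable structure familiar from rational Krylov methods [6].) By (12), both $\sum_i|\alpha_is_i|$ and $\sum_i|\alpha_ip_i|$ are at most $\sqrt{Q/8}$. Hence
$$\begin{aligned}x^T(A-\theta I)x&=(-\tfrac32-\theta)\xi^2+2\xi u(1)+B(u,u)-\theta\langle u,u\rangle\\&\ge\tfrac14\xi^2-2|\xi|\sqrt{Q/8}+\tfrac34Q\\&\ge\tfrac1{16}(\xi^2+Q)\ \ge\ \tfrac h{16}\|x\|^2\ \ge\ \frac{\|x\|^2}{\sqrt n}.\end{aligned}$$
The second inequality holds because the quadratic form in $(|\xi|,\sqrt Q)$ has trace $1$ and determinant $\frac1{16}$.

Since $\|A-\theta I\|<5$, the bound on $\|G^2-I\|$ now yields
$$x_k^T(A-\theta I)x_k=x^TG^2(A-\theta I)x>0.$$
This contradicts $\theta=f(x_k)$. ∎

### 6.2. Inexact solves

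Absil and Gallivan suggest that only a very unusual solver for (1) would produce corrections that are not gradient-related [1, section 8.3]. A standard solver can do so, and the failure persists under perturbation.

**Proposition 6.3.** *Let $\eta_k$ be obtained by two MINRES steps on (1) from the zero vector, and let $x_{k+1}$ be the leftmost unit Ritz vector of $\operatorname{span}\{x_k,\eta_k\}$, signed so that $x_k^Tx_{k+1}\ge0$. For every symmetric $A$ sufficiently close to*
$$A_*=\begin{bmatrix}0&1&0&0\\1&1&2&0\\0&2&2&2\\0&0&2&2\end{bmatrix}$$
*and every unit $x_0$ sufficiently close to $e_1=(1,0,0,0)^T$, the sequence $\{x_k\}$ converges, and $\|r_k\|\ge\frac12$ for all $k$.*

*Proof.* We exhibit an attracting hypersurface of fixed points. For $(A,x)$ near $(A_*,e_1)$, the Lanczos process gives an orthonormal basis $q_1=x,q_2,q_3,q_4$ in which $A$ is tridiagonal, with diagonal entries $a_i$ and off-diagonal entries $b_i>0$. All of these depend smoothly on $(A,x)$, and the residual of $x$ is $b_1q_2$.

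Put $\alpha=a_2-a_1$ and $\beta=a_3-a_1$. The MINRES correction is $y_1q_2+y_2q_3$, where $y$ minimizes
$$(b_1+\alpha y_1+b_2y_2)^2+(b_2y_1+\beta y_2)^2+(b_3y_2)^2.$$
By the normal equations, the correction is a nonzero multiple of $q_3+\psi q_2$, where
$$\psi=\frac{\alpha(\beta^2+b_3^2)-b_2^2\beta}{b_2(b_2^2-\alpha\beta)}. \tag{13}$$
At $(A_*,e_1)$ the numerator is $0$ and the denominator is $4$.

The projected $2\times2$ matrix has diagonal entries $a_1$ and $a_3+O(\psi)$ and off-diagonal entry $b_1\psi/\sqrt{1+\psi^2}$. Since $\beta$ is near $2$, the next iterate is
$$F(x)=x+\psi(x)w(x),$$
where $w$ is smooth and equals $-(b_1/\beta)q_3$ when $\psi=0$. Extending $\psi$ to be constant along rays, we get $\psi(F(x))=m(x)\psi(x)$ with
$$m(x)=1+\int_0^1\mathrm D\psi\big(x+s\psi(x)w(x)\big)[w(x)]\,ds .$$
At $(A_*,e_1)$ this equals $1-\frac12\mathrm D\psi(e_1)[e_3]$.

To evaluate the derivative, take
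$$S=\begin{bmatrix}0&0&-1&0\\0&0&-2&-2\\1&2&0&-3\\0&2&3&0\end{bmatrix},\qquad\text{for which}\qquad A_*S-SA_*=\begin{bmatrix}0&2&0&0\\2&8&5&0\\0&5&4&-4\\0&0&-4&-12\end{bmatrix}.$$
The matrix $e^{tS}$ is orthogonal, $e^{tS}e_1=e_1+te_3+O(t^2)$, and $e^{-tS}A_*e^{tS}$ is tridiagonal up to $O(t^2)$. So the derivatives in the direction $e_3$ are $\dot\alpha=8$, $\dot\beta=4$, $\dot b_2=5$, and $\dot b_3=-4$. The numerator of (13) has derivative $64+(16-16)-40-16=8$. Thus $\mathrm D\psi(e_1)[e_3]=2$, and $m=0$ at $(A_*,e_1)$.

By continuity, there is $\rho>0$ such that $|m|\le\frac12$, $\|w\|\le1$, and $b_1\ge\frac12$ whenever $\|x-e_1\|\le\rho$ and $\|A-A_*\|\le\rho$. For $(A,x_0)$ close enough to $(A_*,e_1)$, we have $\|x_0-e_1\|+2|\psi(x_0)|<\rho$. By induction, the iterates stay within distance $\rho$ of $e_1$ and satisfy
$$\|x_{k+1}-x_k\|\le|\psi(x_k)|\le2^{-k}|\psi(x_0)|.$$
They therefore converge, and $\|r_k\|=b_1(x_k)\ge\frac12$. ∎

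## 7. Concluding remarks

Subspace acceleration can give an iteration a global property that it lacks on its own. The RQI may converge to any eigenvector, whereas its accelerated form, Algorithm 1, finds the leftmost one from almost every start and under every Ritz restart strategy. For these starts, and in exact arithmetic, apparent convergence to an interior eigenvalue is always transient. The transient can be long (Theorem 6.1), which supports the common practice of postponing accurate solves with the Rayleigh quotient shift until the Ritz value is near its target.

The proof of Theorem 3.2 uses the fact that every search space is a Krylov subspace. It does not cover block methods, restarts that retain the previous iterate, or rounding errors. We also do not claim that the rate in (8) is optimal. For inexact solves, Proposition 6.3 shows that some safeguard is needed in general. Adding $r_k$ to the search space ensures that all limit points are eigenvectors [1, Proposition 7.2], but we do not know whether the resulting method still avoids the interior ones.
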